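# Induction by Assumption: Query Learning of Bounded-Span Horn Theories from One Observed Atom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Induction on Failure builds hypotheses whose clauses support one another through unobserved atoms, but it has no guarantee of efficiency. This paper studies a learner that observes a single goal atom. It may ask whether a set of assumed atoms explains the goal, and whether its hypothesis has exactly the right explanations. Suppose that the atoms lie on known levels, and that each clause takes its body from the $r$ levels below its head. For every fixed $r$, such ground definite theories are proved to be learnable in polynomial time, with no bound on the number of levels, the number of hidden atoms or the length of clauses. The result extends to a class of mutually recursive monadic programs over the successor function. Two unconditional lower bounds are proved for learners whose hypotheses are definite theories over the target's atoms. The degree of the polynomial must grow with $r$. If ground atoms may depend on each other cyclically, then learning can cost $2^{n^{1/7}}$ on $n$ atoms, even when two layers of clauses explain every positive example.

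**Keywords:** Inductive Logic Programming, Non-Observational Learning, Abduction, Exact Learning.

## 1 Introduction

In many applications of Inductive Logic Programming, the predicates that need definitions are not those that can be observed. Kimber, Broda and Russo [1] addressed this with *Connected Theories*, in which the clauses explaining an example rest on further layers of clauses, and with *Induction on Failure*, which constructs those layers. Generalisation of Connected Theories is now known to be complete for definite programs [2,3]. Completeness places the right hypothesis in the search space, but does not say when it can be found efficiently.

Learning theory settles two extreme cases. If a teacher answers questions about every atom, then propositional Horn theories are learnable in polynomial time [4,5]. If the intermediate atoms are wholly inaccessible, then definite theories include monotone circuits, which are hard to learn under cryptographic assumptions, even with queries [6]. Applications often lie in between. In the growth experiments of [7,8], nutrients are added to a medium and only growth is observed. In logical terms, a hidden atom can be *assumed*, but its truth value cannot be inspected.

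**Example 1.** An organism grows ($g$) if it has $k$ compounds, each of which can be made from a precursor:

$$T=\{g\leftarrow h_1,\ldots,h_k\}\cup\{h_i\leftarrow a_i \mid 1\le i\le k\}.$$

Choosing one of $a_i,h_i$ for each $i$ gives a minimal explanation of $g$. A correct hypothesis that defines only $g$ therefore needs $2^k$ clauses. An efficient learner must define the $h_i$, although it is never told whether one of them has been derived. ♦

This paper gives a procedure for this setting, called *Induction by Assumption*. It uses queries about the goal alone, and returns a theory with the same explanations as the target. Given an assignment of atoms to levels, it runs in polynomial time whenever each body atom lies a bounded, positive number of levels below its head (Theorem 1). This bound is called the *span*. The number of layers is unrestricted, and hierarchies of any fixed depth are a special case.

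Section 2 defines the learning task. Section 3 shows how assumptions expose incorrect clauses, and states the main theorem, which is proved in Sect. 4. Section 5 extends it to first-order programs of the kind in Yamamoto's example [9]. Section 6 shows that, for definite hypotheses over the given atoms, neither bounded span nor acyclicity can be dropped. Section 7 discusses related work.

## 2 Background

This section fixes the notation and adapts Angluin's query model [10] to a single observed atom.

**Notation and Terminology.** Let $V$ be a set of $n$ ground atoms, containing the *goal* $g$. Except in Sect. 5, a *clause* is a definite clause $h\leftarrow\beta$, where $h\in V$ and $\beta\subseteq V$ may be empty, and a *theory* is a set of clauses. For a theory $P$ and a set $X\subseteq V$, the set of atoms entailed by $P\cup X$ is written $P(X)$. The set $X$ is *closed* under $P$ if $P(X)=X$. The expressions $X+v$ and $X-v$ denote addition and removal of one atom.

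**Definition 1 (Explanation).** *A set $X\subseteq V$ is an* explanation *under $P$ if $g\in P(X)$, that is, if $P$ entails the example $g\leftarrow X$.*

An explanation *needs at most $k$ layers* if $k$ rounds of forward chaining derive $g$ from it.

**Learning from Explanations.** The target is an unknown theory $T$ with $m$ clauses. The learner is given $V$, $g$ and a possibly empty background theory $B\subseteq T$. Let $f(X)=1$ if $X$ is an explanation under $T$, and $f(X)=0$ otherwise. There are two kinds of query.

- An *explanation query* on $X$ returns $f(X)$.
- An *equivalence query* on a theory $H$ succeeds if $H$ and $T$ have the same explanations. Otherwise it returns an arbitrary set that is an explanation under exactly one of them.

Learning ends when an equivalence query succeeds. Logical equivalence cannot be demanded, since no query distinguishes theories with the same explanations. Equivalence queries can be replaced by random examples in the standard way [10], giving PAC learning with explanation queries under any distribution.

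## 3 Refutation by Assumption

Shapiro's contradiction backtracing [11] locates a false clause by asking whether intermediate atoms are true. That question is unavailable here. However, assuming an atom that already follows cannot change the observation, and this is enough to assign blame.

**Lemma 1 (Refutation).** *Let $H$ be a theory, and suppose that $f(X)=0$ and $f(H(X))=1$. Then $\lceil\log_2 n\rceil$ explanation queries suffice to find a clause of $H$ that $T$ does not entail.*

*Proof.* Add the atoms of $H(X)\setminus X$ to $X$ one at a time, in an order in which $H$ derives them. Binary search finds consecutive sets $Y$ and $Y+v$ with $f(Y)=0$ and $f(Y+v)=1$. The atom $v$ was derived by some clause $v\leftarrow\gamma$ of $H$ with $\gamma\subseteq Y$. If $T$ entailed this clause, then $T(Y)$ and $T(Y+v)$ would be equal. □

**Proposition 1 (Short Clauses).** *For fixed $c$, theories with at most $c$ body atoms per clause are learnable in polynomial time, even if they are cyclic.*

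*Proof.* Start with all $O(n^{c+1})$ such clauses. While $T\subseteq H$, every counterexample satisfies the condition of Lemma 1. Deleting the clause found preserves $T\subseteq H$. □

Long clauses are the real difficulty. They cannot be listed in advance, and a positive example shows neither which clause is missing nor which of its atoms that clause uses.

**Definition 2 (Span).** *A* level mapping *is a surjection $\lambda:V\to\{0,\ldots,d\}$ under which $g$ is the only atom on level $d$. A theory has* span $r$ *with respect to $\lambda$ if $1\le\lambda(h)-\lambda(v)\le r$ for each of its clauses $h\leftarrow\beta$ and each $v\in\beta$.*

A level might be a position in a hierarchy of predicates, a time point, or the depth of a term.

**Theorem 1 (Learnability of Bounded Span).** *Fix $r\ge1$ and let $e=(4^r-1)/3$. Given a level mapping for which $T$ has span $r$, a deterministic procedure finds a theory $H\supseteq B$ of span $r$ with the same explanations as $T$, in time polynomial in $n$ and $m$. It asks $O(n(2m+1)^e)$ equivalence queries, each followed by $O(n^{r+3})$ explanation queries.*

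## 4 Induction by Assumption

This section describes the procedure and proves Theorem 1. The *slice* $X_i$ is the set of atoms of $X$ on level $i$. The sets $X_{<i}$, $X_{\le i}$, $X_{>i}$ and $X_{\ge i}$ are defined likewise. Since bodies lie below heads, every theory $P$ of span $r$ satisfies

$$P(X)_{\le i}\subseteq X_i\cup P(X_{<i}). \tag{1}$$

The procedure collects slices of clause bodies. It keeps a *pool* $\mathcal S(i,j)$ of subsets of $V_i$ for each pair of levels whose *gap* $j-i$ is between $1$ and $r$. Every pool contains $\emptyset$, and pools only grow. A clause with head on level $j$ is *assembled* if its body is a union of one member of each pool $\mathcal S(i,j)$. The hypothesis $H$ consists of the assembled clauses that have not been refuted.

Explanation queries are made through a subroutine $Test(X)$, which asks for both $f(X)$ and $f(H(X))$. If the answers differ, it finds a clause by Lemma 1, marks that clause as refuted, and abandons the current round. Two properties follow.

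- **(I)** Every clause of $H$ is assembled, and $H$ contains every assembled clause that $T$ entails.
- **(II)** In a round that is not abandoned, $f(X)=f(H(X))$ for every tested set $X$.

A *failure* is a set $W$ with $f(W)=1$ and $g\notin H(W)$. The fact $g$ is an assembled clause, so by (I) a failure is nonempty. A set $S\subseteq V_i$ *fits* $W$ if $W_i\subseteq S\subseteq H(W)$.

```
Begin Cover
1  let each S(i,j) = {∅} ∪ {β_i | (h ← β) ∈ B and λ(h) = j}
2  repeat the following round:
3     let H = the assembled clauses that have not been refuted
4     if the equivalence query on H succeeds, return H
5     let X be the counterexample, and call Test(X)
6     let W = Isolate(X)
7     choose a pool S(i,j), with j least, no member of which fits W
8     add to S(i,j) every union of W_i with one member
         of each pool S(i,j') for which j' > j
End Cover
```

**Fig. 1.** The Cover algorithm

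The main loop is shown in Fig. 1. If the counterexample has $f(X)=0$, then $g\in H(X)$ and line 5 refutes a clause. Otherwise $X$ is a failure, and it is passed to *Isolate* (Fig. 2).

*Isolate* first assumes as much as it can, from the top level downwards, without letting $H$ derive the goal. It then uses these assumptions to dispense with a lower atom, and repeats. The purpose is to leave only the low atoms needed by one missing clause and by one chain of clauses carrying its head to the goal.

```
Begin Isolate
1  given a failure W
2  repeat
3     let M = W
4     for each v ∈ V, in order of non-increasing level:
5        if g ∉ H(M + v) then M = M + v
6     let b = the lowest level of an atom of W
7     for each x ∈ W with λ(x) < b + r:
8        let N(x) = (W − x) ∪ {v ∈ M | λ(v) > λ(x)}
9        call Test(N(x)), and Test(N(x) + v) for each v ∈ V
10    if f(N(x)) = 1 for one of these x, then W = N(x), else return W
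End Isolate
```

**Fig. 2.** The Isolate algorithm

**Example 2.** In Example 1, place the $a_i$ on level 0 and the $h_i$ on level 1, and suppose that $H$ is empty. *Isolate* turns the failure $\{a_1,\ldots,a_k\}$ into $\{h_1,\ldots,h_k\}$, which supplies the clause for $g$. When the same failure recurs, one atom, say $h_k$, cannot be assumed. The result is now $\{a_k,h_1,\ldots,h_{k-1}\}$, and the slice $\{a_k\}$ is recorded. All clauses $h_i\leftarrow a_k$ become assembled, and the incorrect ones are left to refutation. ♦

**Lemma 2 (Termination).** *In Isolate, $W$ is always a failure, and it is replaced at most $n(n+1)^r$ times.*

*Proof.* Since $N(x)\subseteq M$ and $g\notin H(M)$, each replacement is a failure. A replacement removes one atom from level $\lambda(x)$ and leaves lower levels unchanged. So $b$ never decreases. While $b$ is constant, the vector $(|W_b|,\ldots,|W_{b+r-1}|)$ decreases lexicographically. □

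The next lemma is the central step. A derivation of $g$ from $W$ may use many unknown clauses, yet the lower part of the returned set is described by just one target body and a chain of hypothesis clauses.

**Lemma 3 (Isolation).** *Suppose that Isolate returns $W$. There are a clause $h\leftarrow\beta$ of $T$ and a set $A$ such that, writing $\ell=\lambda(h)$ and $K=\beta\cup A$:*

*(i) $h\in T(W_{<\ell})$ and $h\notin H(W)$;*

*(ii) $A_{<\ell}\subseteq H(W)$, and $A_{<\ell}$ is the part below level $\ell$ of a union of bodies of clauses of $H$ whose heads lie on distinct levels above $\ell$;*

*(iii) $W$ has no atom below level $\ell-r$;*

*(iv) for every $i<\ell$,*

$$W_i\cup A_i=A_i\cup\bigl(\beta_i\setminus T(K_{<i})\bigr). \tag{2}$$

*Proof.* Take $M$ and $b$ from the last iteration. By the order used in line 4,

$$v\notin M\text{ and }\lambda(v)\ge j\quad\text{imply}\quad g\in H\bigl((W\cup M_{\ge j})+v\bigr). \tag{3}$$

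Since $g\notin H(M)$, the case $j=0$ shows that $M$ is closed under $H$.

*The missing clause.* The set $T(W)\setminus M$ contains $g$. Let $h$ be a member of it with least level $\ell$. As $h\notin W$, there is a clause $h\leftarrow\beta$ in $T$ with

$$\beta\subseteq T(W)_{<\ell}\subseteq M.$$

Part (i) follows from (1) and $H(W)\subseteq M$.

*The chain.* Let $C=H(W\cup M_{\ge\ell})$. Then $M_{\ge\ell}\subseteq C\subseteq M$, and $C_{<\ell}\subseteq H(W)$ by (1).

Consider any $v\notin M$ with $\lambda(v)\ge\ell$ and $v\ne g$. By (3), $C+v$ is not closed under $H$. So some clause of $H$ has its body in $C+v$ and its head $v'$ outside $C+v$. This body contains $v$, because $C$ is closed. Hence $\lambda(v')>\lambda(v)$, and $v'\notin M$ because $M_{\ge\ell}\subseteq C$.

Start at $h$ and repeat this step until $g$ is reached. Let $A$ be the set of body atoms of the chosen clauses that lie in $C$, with $A=\emptyset$ if $h=g$. The other body atoms are the successive atoms $v$, which have level at least $\ell$. This proves (ii), and also gives

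$$K\subseteq M\qquad\text{and}\qquad g\in H(A+h).$$

*The remaining atoms.* Let $i<\ell$ and $i<b+r$, and let $x\in W_i\setminus A$. Write $N=N(x)$. Since $W$ was returned, $f(N)=0$. By (II), $f(H(N))=0$ and $f(N+h)=f(H(N+h))$.

The atoms of $K$ above level $i$ lie in $M$, and so in $N$. For the other levels, (1) gives

$$H(W)_{\le i}-x\subseteq H(N),\qquad T(W)_{\le i}-x\subseteq T(N).$$

The first inclusion yields $A\subseteq H(N)$. Therefore $g\in H(N+h)$, and so $f(N+h)=1$. If $x\notin\beta$, the second inclusion yields $\beta\subseteq T(N)$. Then $h\in T(N)$ and $f(N)=f(N+h)=1$, a contradiction. Hence $x\in\beta$.

The same inclusions give $K_{<i}\subseteq T(H(N))$. If $x\in T(K_{<i})$, then $W\subseteq N+x\subseteq T(H(N))$, which contradicts $f(H(N))=0$. Thus

$$W_i\setminus A\subseteq\beta_i\setminus T(K_{<i})\qquad\text{for } i<\min(\ell,b+r). \tag{4}$$

If $b<\ell$, then (4) puts the nonempty set $W_b$ inside $K$. Both $T$ and $H$ have span $r$, so $K$ has no atom below level $\ell-r$, and $b\ge\ell-r$. This inequality is trivial if $b\ge\ell$, so (iii) holds. Consequently (4) applies to every $i<\ell$. This gives one inclusion in (2), and also $W_{<\ell}\subseteq K$.

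For the other inclusion, let $x\in\beta_i\setminus T(K_{<i})$. Then $x\in T(W)$, but $x\notin T(W_{<i})$ since $W_{<i}\subseteq K_{<i}$. By (1), $x\in W_i$. □

The learner knows neither $h$ nor $\ell$. Choosing the least $j$ in line 7 of *Cover* makes this harmless.

**Lemma 4 (Progress).** *In the notation of Lemma 3, line 7 of Cover finds a pool $\mathcal S(i,j)$ with $j\le\ell$. Line 8 adds to it the set (2), which it did not previously contain.*

*Proof.* Suppose that every pool $\mathcal S(i,\ell)$ has a member fitting $W$, and let $\gamma$ be the union of one such member from each. By (iii), $W_{<\ell}\subseteq\gamma\subseteq H(W)$. By (i), $T$ entails the assembled clause $h\leftarrow\gamma$, which therefore belongs to $H$ by (I). This gives $h\in H(W)$, contradicting (i). So line 7 succeeds with $i<j\le\ell$.

By (ii), $W_i\cup A_i$ fits $W$, so it is not yet in the chosen pool. By (ii) and (I), $A_i$ is a union of one member of each pool $\mathcal S(i,j')$ with $j'>j$, where $\emptyset$ is taken for unused levels. Hence line 8 adds $W_i\cup A_i$. □

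*Proof of Theorem 1.* Let $\mu=2m+1$. It is shown by induction on $u$ that a pool $\mathcal S(i,j)$ of gap $r-u$ never has more than $\mu^{4^u}$ members.

The right side of (2) is determined by $\beta$ and $A_{\le i}$, since $T$ is fixed. There are at most $m$ choices for $\beta$. In a round that selects this pool, $A_{\le i}$ is a union of one member of each pool $\mathcal S(i',j')$ with $i'\le i$ and $j'>j$. All these pools have larger gap. For $1\le t\le u$, at most $t$ of them have gap $r-u+t$.

By Lemma 4, each round that selects $\mathcal S(i,j)$ produces a different value of (2). The number of such rounds is therefore at most $m\prod_{t=1}^u\mu^{t4^{u-t}}$. Each adds at most $\prod_{t=1}^u\mu^{4^{u-t}}$ sets, and the pool starts with at most $m+1$. Its size is thus at most $\mu^{E}$, where

$$E=1+\sum_{t=1}^u(t+1)4^{u-t}.$$

Now $E=1$ for $u=0$, $E=3$ for $u=1$, and $E\le1+\frac79\,4^u\le4^u$ for $u\ge2$. This completes the induction.

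It follows that at most $n\mu^e$ clauses are ever assembled, and that the pools have at most $nr\mu^e$ members in total. Every round except the last refutes a new clause or enlarges a pool. So there are at most $n(r+1)\mu^e+1$ rounds. By Lemma 2, each uses $O(n^{r+3})$ explanation queries and polynomial time. Finally, the clauses of $B$ are assembled from the start, so $B\subseteq H$ by (I). □

## 5 Mutually Recursive Programs

Because the number of levels is unrestricted, Theorem 1 applies to ground instances of recursive programs. Sharing the pools between levels yields a single first-order hypothesis that is correct at every term depth.

**Definition 3 (Successor Program).** *A* successor program of span $r$ *is a finite set of clauses*

$$p(s^a(X))\leftarrow q_1(s^{a_1}(X)),\ldots,q_k(s^{a_k}(X))$$

*with $k\ge1$, $\min_i a_i=0$ and $\max_i a_i<a\le r$. One predicate $g$ is observed, and examples are ground clauses $g(s^d(0))\leftarrow\Delta$.*

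Queries now range over examples of every depth $d$. Base cases are supplied as facts in $\Delta$.

**Example 3 (Yamamoto).** The clauses $even(s(X))\leftarrow odd(X)$ and $odd(s(X))\leftarrow even(X)$ form a successor program of span 1. If $odd$ is observed, then $odd(s^3(0))\leftarrow even(0)$ is a positive example. In [1] the first clause is given and the second is learned. Here both may be unknown. ♦

**Theorem 2 (Learnability of Successor Programs).** *For fixed $r$, successor programs of span $r$ over a given set of predicates are learnable from explanation and equivalence queries. The time is polynomial in the number of predicates, the number $m$ of target clauses and the size of the largest counterexample.*

*Proof.* Keep one pool for each gap, initially $\{\emptyset\}$, whose members are sets of predicates. Let $H$ contain the unrefuted first-order clauses with nonempty bodies assembled from these pools. Each is written so that its lowest body atom has argument $X$.

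Given a counterexample of depth $d$, let $V$ consist of $g(s^d(0))$ and all ground atoms of smaller depth. No other atom affects this goal. Use depth as the level, and run one round of *Cover* on the ground instances over $V$. When an instance is refuted, mark its first-order clause as refuted.

Every target clause has a body atom with argument $X$. So a derivation remains valid when all depths are shifted equally, provided that its premises keep nonnegative depth. Hence $T$ entails either all instances of an assembled clause or none. It also entails no clause with an empty body. Thus (I) holds, and Lemmas 2–4 apply.

In a round selecting $(i,j)$, the slice $W_i$ is nonempty, since otherwise $\emptyset$ would fit. So $1\le\ell-i\le r$ by Lemma 3(iii). By shift invariance, the predicates in (2) are determined by a target clause, the offset $\ell-i$, and the choices from pools of larger gap. The count in Theorem 1 therefore holds with $rm$ in place of $m$, independently of the depths encountered. There are polynomially many rounds, and each takes polynomial time. □

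## 6 Limits of Learnability

This section shows that the restrictions in Theorem 1 are not artefacts of the procedure. The *cost* of a run is its number of queries plus the number of clauses in its largest hypothesis. Computation is free.

**Theorem 3 (Lower Bounds).** *Let $k\ge6$ and $q\ge k^4$. There are two families of targets, each with $n=k^3(q+1)+1$ atoms and at most $q^4$ clauses, such that:*

*(a) all targets in the first have span $k^3+1$ for one known level mapping;*

*(b) targets in the second are cyclic, and all their explanations need at most two layers.*

*For either family, and any randomised learner whose hypotheses are definite theories over $V$, some target and choice of counterexamples force a cost of at least $q^{k/2}$ with probability at least $1-1/q$.*

Since $nm\le q^6$, fixing $k$ and increasing $q$ in (a) shows that the degree of any polynomial bound for span $r$ is $\Omega(r^{1/3})$. Taking $q=k^4$ in (b) gives targets with at most $n^3$ clauses and cost at least $k^{2k}\ge2^{n^{1/7}}$.

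*Proof.* The method is that of approximate fingerprints and certificates [12,13]. A random target will agree, on any fixed query, with a function that no small theory represents.

*The targets.* An *array* $z$ has $k$ rows of $k^2$ cells, each holding a letter from $\{1,\ldots,q\}$. Number the cells $1,\ldots,\kappa$, where $\kappa=k^3$. An array is *legal* if each row is constant or strictly increasing. This holds exactly when every three consecutive entries of a row are constant or strictly increasing. An array is *flat* if every row is constant.

For each cell $c$, take a set of input atoms $Y_c=\{y_{c,1},\ldots,y_{c,q}\}$. Put

$$code(c,a)=Y_c-y_{c,a},\qquad code(z)=\bigcup_c code(c,z_c).$$

In both families, $B$ contains $g\leftarrow Y_c$ for every cell. It also contains a clause deriving $g$ from the codes of any three consecutive entries of a row that are neither constant nor strictly increasing. The unknown part of the target is given by sets $D^1,\ldots,D^{q^2}$ of input atoms.

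In family (a), there are atoms $h_0,\ldots,h_\kappa$ with $h_\kappa=g$. The background also contains all clauses $h_c\leftarrow h_{c-1},code(c,a)$. The unknown clauses are $h_0\leftarrow D^t$. Inputs have level 0, and $h_c$ has level $c+1$.

In family (b), there are atoms $h_1,\ldots,h_\kappa$ and $g$. The background also contains $g\leftarrow h_1,\ldots,h_\kappa$ and all clauses $h_c\leftarrow h_{c'},code(c,a)$ with $c'\ne c$. The unknown clauses are all $h_c\leftarrow D^t,code(c,a)$. If $X$ contains some $h_{c'}$ or some $D^t$, every derivable $h_c$ is obtained in one round. Otherwise none is derivable. So two layers suffice.

In both families, if $z$ is legal then $code(z)$ is not an explanation under $B$, but every proper superset of it is. Under $T$, it is an explanation exactly when it contains some $D^t$.

These are the only sets on which $T$ and $B$ can differ. Indeed, suppose that $X$ is an explanation under $T$ but not under $B$. In (a), the derivation must start with an unknown clause and pass through every cell. In (b), $X$ contains no $h_c$, since otherwise the unknown clauses are redundant, so every $h_c$ must be derived. In either case $X\supseteq code(z)$ for some array $z$. As $X$ is not an explanation under $B$, the array is legal and $X=code(z)$.

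*The ideal function.* Let $F(X)=1$ exactly when $X$ is an explanation under $B$ or the code of a flat array.

Choose the target at random. For each $t$ and each row, independently *allow* each letter with probability $q^{-1/k}$. Let $D^t$ contain $y_{c,a}$ whenever $a$ is not allowed in the row of $c$. Then $D^t\subseteq code(z)$ exactly when all entries of $z$ are allowed.

For a flat array this has probability $1/q$, so all $q^2$ sets miss it with probability at most $\exp(-q)\le q^{2-k}$. An increasing row has $k^2$ different letters, so the code of an array with such a row contains some $D^t$ with probability at most $q^2q^{-k}$. Hence, for every $X$,

$$\Pr[f(X)\ne F(X)]\le q^{2-k}. \tag{5}$$

*No small theory represents $F$.* Suppose that the explanations under $H$ are given by $F$. For each flat $z$, some clause $v\leftarrow\gamma$ of $H$ has $\gamma\subseteq code(z)$ and $v\notin code(z)$. Say that this clause *serves* $z$.

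Suppose that the flat arrays served by one clause use at least $k^2$ different letters in some row. Take one of these arrays and replace that row by an increasing sequence of such letters, obtaining $z'$. Each cell of $z'$ agrees with a served array, so $\gamma\subseteq code(z')$ and $v\notin code(z')$. Since $z'$ is legal and not flat,

$$F(code(z'))=0,\qquad F(code(z')+v)=1.$$

But these two sets have the same consequences under $H$, a contradiction. Each clause therefore serves fewer than $k^{2k}\le q^{k/2}$ of the $q^k$ flat arrays, and $H$ has at least $q^{k/2}$ clauses.

*The adversary.* Fix the learner's random choices and answer according to $F$. While the cost is below $q^{k/2}$, every hypothesis has a counterexample, and each answer commits to a single value of $F$. By (5), the random target agrees with all these values with probability at least $1-q^{2-k/2}\ge1-1/q$. A teacher who uses these counterexamples whenever they are correct then produces the same run. Averaging over the learner's random choices gives a single target as required. □

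The construction also applies to formulas in disjunctive normal form (DNF), with terms counted in place of clauses.

**Corollary 1.** *For $k\ge6$, learning DNF formulas with $N=k^7$ variables and at most $N^3$ terms, from membership and equivalence queries with DNF hypotheses, has worst-case cost at least $2^{N^{1/7}}$.*

*Proof.* Take $q=k^4$, with the input atoms as variables. The target's terms are the $D^t$, the sets $Y_c$, the codes of illegal triples, and the terms stating that two atoms of one cell are false. It is true on every assignment that is not the code of a legal array. Let the ideal function be false exactly on the codes of legal arrays that are not flat. Then (5) holds. Satisfaction of a term is decided cell by cell, so the replacement argument shows that a term implying the ideal function covers fewer than $k^{2k}$ flat arrays. The same adversary applies. □

A learner could escape Theorem 3 by using another hypothesis language. It would then face the general problem of learning DNF.

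**Proposition 2.** *Suppose that theories whose explanations need at most two layers are learnable in polynomial time, using any hypotheses that can be evaluated in polynomial time. Then DNF is learnable in polynomial time from membership and equivalence queries with such hypotheses.*

*Proof.* Given a DNF formula $\varphi$, use family (b) with two letters, one cell per variable, and no clauses for illegal triples. Let the sets $D^t$ encode the terms of $\varphi$. Then $f(code(z))=\varphi(z)$, and $B$ determines every other value of $f$. So one membership query answers any explanation query. Submit each hypothesis, composed with $code$, as an equivalence query for $\varphi$. Either it succeeds, or its counterexample $z$ gives the counterexample $code(z)$. □

## 7 Related Work and Conclusion

This section compares the results with earlier query learners and lists the questions that remain.

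The Horn learners of [4,5], their first-order extensions [14,15] and the ontology learners of [16] receive information about intermediate conclusions, which is withheld here. For a target with only two levels, the present task is essentially that of learning monotone DNF, and *Isolate* generalises Angluin's minimisation of counterexamples [10]. Cohen's algorithms [17] learn one or two determinate clauses with recursion and need no explanation queries. Theorem 2 uses such queries and a narrower form of clause, but allows arbitrarily many clauses and unobserved predicates.

The closest work is the value injection model of Angluin, Aspnes, Chen and Wu [18], in which internal wires of a circuit are set and only the output is seen. With equivalence queries, they learn acyclic circuits of bounded fan-in, and also circuits of AND, OR and NOT gates. Angluin, Aspnes, Chen and Reyzin [19] extend this to gates that are learnable from counterexamples alone. For bounded fan-in, they also use a limit on shortcut wires that is similar in spirit to span.

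Those learners can force every wire to either value. Here an atom cannot be made false, and a clause body is not a wire. Each atom is an arbitrary monotone DNF gate, a class not known to be efficiently learnable from counterexamples alone. Theorem 3(a) shows that these differences matter. The chain in Lemma 3 is related to the test paths of [18,19]. Lemma 1 and Proposition 1 adapt ideas from [11,18], together with the binary search of Rivest and Schapire [20]. The closest predecessor of Corollary 1 known to the author is due to Hellerstein and Raghavan [21], whose lower bounds restrict hypotheses to be not much larger than the target.

In summary, ground definite theories of bounded span over known levels can be learned in polynomial time from queries about one atom, however many layers they contain. For definite hypotheses over the same atoms, unbounded span or ground cycles rule out a polynomial bound. Three questions remain open: whether the level mapping can itself be learned, where the best degree lies between $\Omega(r^{1/3})$ and $O(4^r)$, and whether Theorem 2 extends to programs over arbitrary terms.
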